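\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{Corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Example}[theorem]{Example}

\newcommand{\D}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries The Sharp Dependence of Greedy Stagnation\\ on Sparsity and Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Power-Relaxed Greedy Algorithm with step sizes $m^{-\alpha}$, $\alpha>1$, can stall at a positive distance from a realizable target. For $s$ atoms of coherence $\mu<1/(s-1)$, Bern\'a's estimates bound this distance from below by a multiple of $P_\alpha=\prod_{k\ge2}(1-k^{-\alpha})$ that decreases with both $s$ and $\mu$. We show that the worst case increases with both. For every $s\ge3$ and throughout this range of $\mu$, the best constant in front of $P_\alpha$ is, up to absolute factors,
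\[
\sqrt{\frac{s}{\bigl(1-(s-1)\mu\bigr)\bigl(1-(s-2)\mu\bigr)}}\,.
\]
The same quantity is the optimal constant in the $O(1/m)$ rate of the classical Relaxed Greedy Algorithm on these dictionaries, for which the general perceptron cycling bounds are exponential in $s$. For two atoms, in contrast, Bern\'a's bound is an equality when $\alpha$ is close to $1$.
\end{abstract}

\tableofcontents

\section{Introduction}

Relaxed greedy methods approximate a target by repeatedly averaging the current approximation with the atom that best matches the residual. The basic example is the Relaxed Greedy Algorithm (RGA) of DeVore and Temlyakov \cite{DT}, which gives weight $1/m$ to the $m$-th atom and is closely related to herding and to the Frank--Wolfe method \cite{BLO}. Garc\'ia \cite{Garcia} proposed the weights $m^{-\alpha}$, and Bern\'a and Garc\'ia \cite{BG} showed that convergence can fail when $\alpha>1$. This paper concerns the size of the error that remains.

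We first fix the setting. Let $x_1,\dots,x_s$ be unit vectors with
\[
|\ip{x_i}{x_j}|\le\mu<\frac1{s-1}\qquad(i\ne j),
\]
and let $H$ be their real span, with Euclidean norm $\|\cdot\|$. We call $\D=\{\pm x_1,\dots,\pm x_s\}$ an \emph{$(s,\mu)$-dictionary}. The atomic norm $\|\cdot\|_{\mathcal A}$ is the norm with unit ball $\mathrm{conv}(\D)$. Its dual norm is
\[
\ell(u):=\max_{g\in\D}\ip ug .
\]

\medskip\noindent
\textbf{Power-Relaxed Greedy Algorithm (PRGA, \cite{Garcia}).}
Let $y\in H$, $\lambda_m=m^{-\alpha}$, $f_0=0$ and $r_m=y-f_m$. At step $m\ge1$, pick $g_m\in\D$ with $\ip{r_{m-1}}{g_m}=\ell(r_{m-1})$ and put
\[
f_1=\ip y{g_1}g_1,\qquad f_m=(1-\lambda_m)f_{m-1}+\lambda_mg_m\quad(m\ge2).
\]
A \emph{run} is any sequence obtained in this way, with ties broken arbitrarily. The RGA is the case $\alpha=1$. We write
\[
P_{\alpha,m}:=\prod_{k=2}^m(1-k^{-\alpha}),\qquad P_\alpha:=\lim_{m\to\infty}P_{\alpha,m},\qquad \gamma_k:=1-(k-1)\mu .
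\]

\medskip
Bern\'a \cite{Berna} studied how the stagnation level depends on the geometry of the atoms. For two atoms with $\ip{x_1}{x_2}=\mu\in[0,1)$ and the target $y=(1-b)x_1+bx_2$, $0<b<1/2$, Theorem~2.1 of that paper states that
\begin{equation}\label{eq:two}
\inf_{m\ge1}\|r_m\|\ge b(1-\mu)\sqrt{\frac{1+\mu}2}\,P_\alpha .
\end{equation}
The reason is that a fraction $P_\alpha$ of the initial deficit $1-\|f_1\|_{\mathcal A}$ is never recovered. Combined with \cite[Proposition~2.2]{Berna}, the same argument gives, for $s$ atoms and $\|y\|_{\mathcal A}=1$,
\begin{equation}\label{eq:old}
\inf_{m\ge1}\|r_m\|\ge(1-\|f_1\|_{\mathcal A})\sqrt{\frac{\gamma_s}{s}}\;P_\alpha .
\end{equation}
The right-hand side tends to zero as $s$ grows, and also as $\mu$ approaches $1/(s-1)$. Does stagnation really become milder in these two limits, and how far can \eqref{eq:old} be improved?

We show that in the worst case stagnation becomes more severe in both limits. The factor $\sqrt{\gamma_s/s}$ can be replaced by a constant multiple of
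\[
K=K(s,\mu):=\sqrt{\frac{s}{\gamma_s\gamma_{s-1}}},
\]
and by nothing larger. The additional error comes from steps that cancel each other. When the algorithm selects both an atom and its negative, it spends step size that it cannot regain. On every dictionary, for a suitable target, this happens during an initial phase and produces a factor $\sqrt s$. On an equiangular dictionary it produces $\sqrt{s/\gamma_s}$. The remaining factor $\gamma_{s-1}^{-1/2}$ is caused by a slow oscillation of the residual, which forces the selection of atoms outside the support of the target.

The closest earlier upper bounds are the perceptron cycling theorem of Block and Levin \cite{BL} and its quantitative versions \cite{AH,GVB,Harks}. They give an error $O(1/m)$ for the RGA, and $O(P_\alpha)$ for the PRGA, on each fixed finite problem. The explicit general bounds in \cite{GVB,Harks} are exponential in the dimension. We borrow from this literature the idea of attaching a separate level to each face of a polytope (see \cite{Adler,Harks}). The main work in our upper bound is to choose these levels so that only an absolute factor is lost.

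Section~2 states and proves the main theorem. Section~3 relates it to herding and to sparse approximation in larger dictionaries. Section~4 discusses its scope and shows that \eqref{eq:two} is exact. Two auxiliary lemmas are proved in the appendix.

\section{Main theoretical result}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following holds for all $s\ge3$ and $0\le\mu<1/(s-1)$.
\begin{enumerate}
\item[(a)] For every $(s,\mu)$-dictionary, every $y$ with $\|y\|_{\mathcal A}\le1$ and every $\alpha\ge1$, every run satisfies
\[
\|r_m\|\le C\,K(s,\mu)\,P_{\alpha,m}\qquad(m\ge1).
\]
In particular, $\lim_m\|r_m\|\le CKP_\alpha$ if $\alpha>1$, and $\|r_m\|\le CK/m$ if $\alpha=1$.
\item[(b)] For the dictionary with $\ip{x_i}{x_j}=-\mu$ for all $i\neq j$, there are a target with $\|y\|_{\mathcal A}=1$ and a number $\alpha_0>1$ such that every run with $1<\alpha<\alpha_0$ satisfies
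\[
\inf_{m\ge1}\|r_m\|\ge c\,K(s,\mu)\,P_\alpha ,
\]
and every run with $\alpha=1$ satisfies $\liminf_m m\|r_m\|\ge cK$.
\end{enumerate}
\end{theorem}

Both parts are proved for the normalized residual. Put $v_m:=r_m/P_{\alpha,m}$ and $w_m:=\lambda_m/P_{\alpha,m}$. Then $v_1=y-\ell(y)g_1$, $\|v_1\|\le\|y\|\le1$, and
\begin{equation}\label{eq:rec}
v_m=v_{m-1}+w_m(y-g_m),\qquad \ip{v_{m-1}}{g_m}=\ell(v_{m-1})\qquad(m\ge2).
\end{equation}
We have $w_1=1$ and $w_{m+1}/w_m=m^\alpha/((m+1)^\alpha-1)$. Hence $0<w_m\le1$ for $\alpha\ge1$. For $\alpha=1$ we have $w_m=1$ and $v_m=mr_m$.

Throughout, $G$ is the Gram matrix of $x_1,\dots,x_s$, and $|\cdot|_p$ denotes the $\ell^p$ norm of a coefficient vector. By Gershgorin's theorem, the eigenvalues of every $k\times k$ principal submatrix of $G$ lie in $[\gamma_k,2]$. In particular the $x_i$ form a basis of $H$, and
\begin{equation}\label{eq:dual}
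\|z\|^2=u^\top G^{-1}u\qquad\text{when } z\in H,\ u=(\ip z{x_i})_{i\le s}.
\end{equation}

\subsection{The upper bound}\label{sec:upper}

Replacing $\mu$ by $\max\{\mu,1/(2s-2)\}$ enlarges the class of dictionaries and multiplies $K$ by at most $2$. In this subsection and in the appendix we may therefore assume that
\[
\frac1{2s}\le\mu<\frac1{s-1}.
\]

A \emph{face} is a nonempty set $F\subset\D$ that contains no pair $\pm x$. For $z\in H$, let
\[
F(z):=\{g\in\D:\ip zg=\ell(z)\}.
\]
This is a face if $z\neq0$, while $F(0)=\D$. For a face $F$, define
\[
N_F:=\{z:F\subset F(z)\},\qquad L_F:=\mathrm{span}\{x-x':x,x'\in F\}.
\]
The set $N_F$ is a closed cone orthogonal to $L_F$. We also set
\begin{equation}\label{eq:theta}
\theta_F:=\frac{\gamma_s}{8s}\max\{\|z\|^2:z\in N_F,\ \ell(z)=1\},\qquad \eta_F:=\max\{\gamma_{|F|},\theta_F\}.
\end{equation}
Lemma~\ref{lem:gram} in the appendix establishes the following facts.
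\begin{enumerate}
\item[(G1)] $\gamma_s/16\le\theta_F\le1/8$. If $|F|\ge2$ and $x\in F$, then $\theta_F\le\theta_{F\setminus\{x\}}\le\theta_F+\mu$.
\item[(G2)] If $B=\sum_{x\in F}b_xx\in L_F$, then $\|B\|^2\ge\eta_F|b|_2^2$.
\item[(G3)] If $|F|=k$, $g\in\D$ and $\pm g\notin F$, then $\mathrm{dist}(g,\mathrm{span}\,F)^2\ge\gamma_{k+1}/\gamma_k$.
\end{enumerate}
Property (G2) says that a face with a long normal vector is itself well conditioned. It prevents us from paying twice for the small eigenvalue of $G$.

Next we attach a level $\psi(F)$ to each face. Let $\kappa=s$ if $\gamma_s\ge\mu$, and $\kappa=s-1$ otherwise. For $\theta>0$, $1\le j<\kappa$ and $1\le k\le\kappa$, put
\[
\omega(t):=\frac1t+\frac{16}{\sqrt t},\qquad
\chi_j(\theta):=\mu\,\frac{\gamma_j}{\gamma_{j+1}}\,\omega\bigl(\max\{\gamma_j,\theta\}\bigr),\qquad
\phi_k(\theta):=\frac{16}\mu\prod_{j<k}\bigl(1+\chi_j(\theta)\bigr).
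\]
For $|F|\le\kappa$, define $\psi(F):=\phi_{|F|}(\theta_F)$. By (G1) and Lemma~\ref{lem:prod}, there is an absolute constant $A\ge1$ such that these faces satisfy
\begin{equation}\label{eq:psi}
\frac{16}\mu\le\psi(F)\le\frac A{\mu\eta_F},\qquad
\psi(F)-\psi(F\setminus\{x\})\le\frac{70A}{\eta_F^2}\quad(x\in F,\ |F|\ge2).
\end{equation}
We complete the definition by
\[
\psi(F):=\frac{66A}{\mu\theta_F}\quad\text{if }|F|=s>\kappa,\qquad\qquad \psi(\D):=2MK^2,\quad M:=10^5A^2 .
\]
Every face then satisfies
\begin{equation}\label{eq:psimax}
\psi(F)\le\frac{66A}{\mu\theta_F}\le\frac{2112As}{\gamma_s}\le MK^2 .
\end{equation}
The function $\phi_k(\theta)$ increases with $k$ and does not increase with $\theta$. Together with (G1), \eqref{eq:psi} and \eqref{eq:psimax}, this shows that $\psi$ is nondecreasing under inclusion.

For $v\in H$, consider the penalized distance
\[
J_v(z):=\|v-z\|^2-\psi(F(z)).
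\]
It attains its minimum. Indeed, since $\psi$ is monotone, its infimum is the least of the finitely many numbers $\mathrm{dist}(v,N_F)^2-\psi(F)$, where we include $N_\D=\{0\}$, and the corresponding nearest point is a minimizer. The next lemma shows that passing from $v$ to a minimizer turns near-ties into exact ties.

\begin{Lemma}\label{lem:key}
Let $z$ minimize $J_v$. If $g\in\D$ and $\ip vg\ge\ell(v)-4$, then $g\in F(z)$.
\end{Lemma}

\begin{proof}
Suppose that $g\notin F:=F(z)$. Then $z\ne0$. Write $k=|F|$, $\eta=\eta_F\le1$ and $B=v-z$. Small perturbations of $z$ in $L_F^\perp$ do not change $F(z)$. Hence $B\in L_F$, that is, $B=\sum_{x\in F}b_xx$ with $\sum_xb_x=0$. In particular $B\perp z$. Comparing $J_v(z)$ with $J_v(v)$ and with $J_v(0)$ gives
\begin{equation}\label{eq:compare}
\|B\|^2\le\psi(F),\qquad \|z\|^2\ge\psi(\D)-\psi(F)\ge MK^2 .
\end{equation}
By (G2),
\begin{equation}\label{eq:l1}
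\mu|b|_1\le\sqrt{\mu/\eta}\,\|B\|\qquad\text{whenever }k\mu\le1 .
\end{equation}

\medskip\noindent\textbf{Case 1: $-g\notin F$.}
Here $k\le s-1$, so \eqref{eq:psi} and \eqref{eq:l1} apply. Let $\bar x$ be the barycenter of $F$ and let $\Delta:=\ell(z)-\ip zg>0$. Since $\ip vg\ge\ip v{\bar x}-4$,
\[
\Delta\le4+\ip Bg-\ip B{\bar x}.
\]
We have $|\ip Bg|\le\mu|b|_1$. Because $\sum_xb_x=0$, we also have $|\ip B{\bar x}|\le\mu|b|_1$. If $k\mu\le1/2$, then $\eta\ge1/2$; otherwise $\|\bar x\|^2\le2/k\le4\mu$. In both cases $|\ip B{\bar x}|\le2\sqrt\mu\,\|B\|$. Finally, $4\le\sqrt{\mu\psi(F)}$. Therefore $\Delta^2\le\mu\psi(F)(3+\eta^{-1/2})^2$, which implies
\begin{equation}\label{eq:gap}
\Delta^2<\mu\,\omega(\eta)\,\psi(F)\qquad\text{and}\qquad\Delta^2\le16A/\eta^2 .
\end{equation}

Let $h$ be $g$ minus its orthogonal projection onto the affine hull of $F$. Then $h\perp L_F$ and $\ip h{g-x}=\|h\|^2$ for $x\in F$. Put $z_t=z+th$ and $\tau=\Delta/\|h\|^2$. The atoms of $F$ have a common correlation with $z_t$, and $g$ reaches this value at $t=\tau$. Moreover,
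\begin{equation}\label{eq:cost}
\|v-z_t\|^2\le\|B\|^2+\Delta^2/\|h\|^2\qquad(0\le t\le\tau).
\end{equation}

Assume first that $k<\kappa$. Let $t\in(0,\tau]$ be the first time at which some atom outside $F$ reaches the common correlation. Then $F(z_t)$ contains a face with $k+1$ elements that contains $F$. By monotonicity, \eqref{eq:gap} and (G3),
\[
\psi(F(z_t))-\psi(F)\ge\chi_k(\theta_F)\psi(F)>\frac{\gamma_k}{\gamma_{k+1}}\Delta^2\ge\frac{\Delta^2}{\|h\|^2}.
\]
By \eqref{eq:cost}, $J_v(z_t)<J_v(z)$, a contradiction.

The remaining possibility is $k=\kappa=s-1$, in which case $\mu<\gamma_{s-1}<2\mu$. Let $F'=F\cup\{g\}$ and $\theta'=\theta_{F'}$. The vector $h$ lies in $L_{F'}$ and has coefficient $1$ on $g$. By (G2) for $F'$,
\[
\|h\|\ge\ip hg\ge1-\sqrt{\mu/\theta'}\,\|h\|,\qquad\text{so}\qquad\|h\|^{-2}\le2+2\mu/\theta' .
\]
Since $\eta\ge\max\{\mu,\theta'\}$, \eqref{eq:gap} and \eqref{eq:psi} yield
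\[
\|z-z_\tau\|^2=\frac{\Delta^2}{\|h\|^2}\le\frac{64A}{\mu\theta'}<\psi(F')-\psi(F).
\]
All $s$ atoms of $F'$ have the same correlation $\beta$ with $z_\tau$. If $\beta\ge0$, then $z_\tau\in N_{F'}$, and again $J_v(z_\tau)<J_v(z)$. If $\beta<0$, then $-z_\tau\in N_{F'}$. In that case $|\beta|\le\|z-z_\tau\|$, because $z$ has positive correlation with the atoms of $F$. Using \eqref{eq:theta} and $8s\theta'/\gamma_s\ge1$, we obtain
\[
\|z\|^2\le\bigl(\|z_\tau\|+\|z-z_\tau\|\bigr)^2\le4\cdot\frac{8s\theta'}{\gamma_s}\cdot\frac{64A}{\mu\theta'}\le4096AK^2,
\]
which contradicts \eqref{eq:compare}.

\medskip\noindent\textbf{Case 2: $x:=-g\in F$.}
From $\ip vg\ge\ip vx-4$ we get $\ip vx\le2$, that is,
\begin{equation}\label{eq:level}
\ell(z)\le2-\ip Bx .
\end{equation}
Suppose that $\kappa=s-1$, so that $\gamma_{s-1}<2\mu$. By \eqref{eq:level} and \eqref{eq:compare}, $\ell(z)\le2\sqrt{\psi(F)}$. Then \eqref{eq:theta} and \eqref{eq:psimax} give
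\[
\|z\|^2\le\frac{8s\theta_F}{\gamma_s}\cdot\frac{264A}{\mu\theta_F}\le4224AK^2,
\]
contrary to \eqref{eq:compare}.

Suppose now that $\kappa=s$, so that $s\mu\le1$ and $\gamma_{s-1}\le2\gamma_s$. We claim that $\ell(z)\le39A/\eta$. If $k=1$, then $B=0$ and this follows from \eqref{eq:level}. So we may assume that $k\ge2$ and $\ell(z)>1/\eta$. Let $x^*\in H$ satisfy $\ip{x^*}x=1$ and be orthogonal to all atoms other than $\pm x$. By (G3), $\|x^*\|^2\le\gamma_{s-1}/\gamma_s\le2$. The point $z'=z-x^*/\eta$ satisfies
\[
F(z')=F\setminus\{x\},\qquad\|v-z'\|^2\le\|B\|^2+\frac{2b_x}\eta+\frac2{\eta^2}.
\]
Since $J_v(z)\le J_v(z')$, \eqref{eq:psi} gives $-b_x\le36A/\eta$. By \eqref{eq:psi}--\eqref{eq:l1}, $\mu|b|_1\le\sqrt A/\eta$. Thus \eqref{eq:level} gives $\ell(z)\le2-b_x+\mu|b|_1\le39A/\eta$, as claimed. As $\eta^2\ge\theta_F\gamma_s$, we conclude that
\[
\|z\|^2\le\frac{8s\theta_F}{\gamma_s}\cdot\frac{(39A)^2}{\eta^2}\le8(39A)^2\frac s{\gamma_s^2}\le16(39A)^2K^2<MK^2 .
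\]
This contradicts \eqref{eq:compare} and completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Define
\[
\Psi(v):=\|v\|^2-\min_zJ_v(z)=\max_z\bigl\{2\ip vz-\|z\|^2+\psi(F(z))\bigr\}.
\]
Then $\|v\|^2\le\Psi(v)\le\|v\|^2+2MK^2$. Let $m\ge2$, and let $z$ attain the maximum for $v=v_m$. Since $\|v_m-v_{m-1}\|\le2$, we have $\ip{v_m}{g_m}\ge\ell(v_{m-1})-2\ge\ell(v_m)-4$. Lemma~\ref{lem:key} gives $\ip z{g_m}=\ell(z)\ge\ip zy$. By \eqref{eq:rec}, $\ip{v_m}z\le\ip{v_{m-1}}z$, and so $\Psi(v_m)\le\Psi(v_{m-1})$. Hence $\|v_m\|^2\le\Psi(v_1)\le1+2MK^2$ for all $m$.
\end{proof}

\subsection{A lower bound for every dictionary}

We return to the full range $0\le\mu<1/(s-1)$. Let $\|y\|_{\mathcal A}=1$. A unit vector $\nu$ is \emph{normal at $y$} if $\ip y\nu=\ell(\nu)$. For such a vector, \eqref{eq:rec} shows that $\ip{v_m}\nu$ is nondecreasing in $m$. This monotonicity is the mechanism behind \eqref{eq:two} in \cite{Berna}, where it is used from the first step on. We use it from a later step, which can be found by studying the RGA alone.

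\begin{Lemma}\label{lem:transfer}
Let $\|y\|_{\mathcal A}=1$, $\|y\|<1$ and $R>0$. Suppose that for every run with $\alpha=1$ there are an index $n$ and a vector $\nu$, normal at $y$, with $\ip{v_n}\nu>R$. Then $\liminf_mm\|r_m\|\ge R$ for all these runs. Moreover, there is $\alpha_0>1$ such that $\inf_{m\ge1}\|r_m\|\ge RP_\alpha$ for every run with $1<\alpha<\alpha_0$.
\end{Lemma}

\begin{proof}
The first assertion follows from monotonicity. If the second fails, there are runs with exponents $\alpha_j\downarrow1$ that violate it. Since $\D$ is finite, we can pass to a subsequence along which each $g_m$ is eventually constant. As $w_m\to1$ for each $m$, the limit is a run with $\alpha=1$. Take $n$ and $\nu$ for this run. For large $j$, the $j$-th run also has $\ip{v_n}\nu>R$, and hence $\|r_m\|\ge RP_{\alpha_j}$ for $m\ge n$. For $m<n$,
\[
\|r_m\|\ge P_{\alpha_j,m}\ip{v_1}\nu\ge\frac{\ell(\nu)(1-\|y\|)}n>0 .
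\]
This also exceeds $RP_{\alpha_j}$ for large $j$, because $P_{\alpha_j}\to0$. We have reached a contradiction.
\end{proof}

Let $\rho:=\min_{\|\nu\|=1}\ell(\nu)$ be the inradius of $\mathrm{conv}(\D)$. By \eqref{eq:dual} and averaging over signs,
\begin{equation}\label{eq:rho}
\rho^{-2}=\max_{u\in\{\pm1\}^s}u^\top G^{-1}u\ge\operatorname{tr}G^{-1}\ge s .
\end{equation}
The best constant in the inequality $\|u\|\ge\rho\|u\|_{\mathcal A}$ is $\rho$, so the argument leading to \eqref{eq:old} gives at most $\rho P_\alpha$. The next result has $1/\rho$ in place of $\rho$.

\begin{Proposition}\label{prop:every}
Let $\D$ be any $(s,\mu)$-dictionary with $s\ge3$. Let $\nu$ be a unit vector with $\ell(\nu)=\rho$, and let $y=\rho\nu$. Then the hypotheses of Lemma~\ref{lem:transfer} hold with
\[
R=\max\Bigl\{\frac1{18\rho},\ \frac{1-\mu}{2\rho}-3\rho\Bigr\}.
\]
\end{Proposition}

\begin{proof}
For all $u$ we have $\ip yu\le\rho\|u\|\le\ell(u)$, with equality at $u=\nu$. Thus $\|y\|_{\mathcal A}=1$ and $\nu$ is normal at $y$. Also $\ell(y)=\|y\|^2=\rho^2\le1/3$.

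Let $\alpha=1$ and $X=(1-\mu)/(2\rho^2)$. We claim that $v_m=my-\rho^2g_1$ for $m=1$ and for every odd $m<X$. The case $m=1$ is the definition of $v_1$. Suppose that the formula holds for $m$ and that $m+2<X$. Then $v_{m+1}=u-g_{m+1}$, where $u=(m+1)y-\rho^2g_1$ satisfies $\ell(u)\le(m+2)\rho^2<(1-\mu)/2$. The correlation of $v_{m+1}$ with $-g_{m+1}$ therefore exceeds $(1+\mu)/2$, and its correlation with every other atom is less than $(1+\mu)/2$. Hence $g_{m+2}=-g_{m+1}$, and the formula holds for $m+2$.

The largest index $n$ covered by the claim satisfies $n\ge\max\{1,X-2\}\ge X/3$, and $\ip{v_n}\nu\ge(n-\frac13)\rho$. This is greater than $(X-3)\rho$. It is also at least $\frac29X\rho$, which is greater than $1/(18\rho)$ since $\mu<1/2$.
\end{proof}

\begin{Example}[Orthonormal atoms]\label{ex:orth}
Let the $x_j$ be orthonormal and let $y=\frac1s\sum_jx_j$. For this target, \cite[Example~2.3]{Berna} gives a lower bound of order $P_\alpha/\sqrt s$. Here $\rho=1/\sqrt s$, and for $\alpha$ close to $1$ we obtain
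\[
\Bigl(\frac{\sqrt s}2-\frac3{\sqrt s}\Bigr)P_\alpha\le\inf_{m\ge1}\|r_m\|\le C\sqrt s\,P_\alpha .
\]
The true floor is thus larger by a factor of order $s$.
\end{Example}

\subsection{The extremal example}

The target below is supported on two groups of atoms with opposite signs, and one atom is left unused. Its coefficients are almost equal but rationally independent. As a result, the coordinates of the residual in each group are clustered at some times and spread out at others. This drives the residual back and forth along a direction in which the dictionary is almost dependent. The unused atom is strongly affected by this motion, so it can stay unselected only if the residual has a large normal component.

\begin{proof}[Proof of Theorem~\ref{main}(b)]
With $\mathbf 1=(1,\dots,1)^\top$, the Gram matrix satisfies
\begin{equation}\label{eq:equi}
G=(1+\mu)I-\mu\mathbf 1\mathbf 1^\top,\qquad G^{-1}=\frac1{1+\mu}\Bigl(I+\frac\mu{\gamma_s}\mathbf 1\mathbf 1^\top\Bigr).
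\end{equation}
It is positive definite, so the dictionary exists. Write $\gamma=\gamma_{s-1}$. By \eqref{eq:rho}, $\rho^{-2}\ge\mathbf 1^\top G^{-1}\mathbf 1=s/\gamma_s=\gamma K^2$. If $\gamma\ge1/50$, Proposition~\ref{prop:every} gives the result with $c=1/400$.

Assume from now on that $\gamma<1/50$, and put $k=s-1$. Then $\mu<\gamma$ and $49/50<k\mu<1$, so $k>49$. Choose integers $p,q$ with $p+q=k$ and $\sqrt k+1\le p-q<\sqrt k+3$. They satisfy
\begin{equation}\label{eq:pq}
(p-q)^2\le4k,\qquad p>q\ge\frac{3k}8,\qquad\frac{1+\mu}q\le3\mu .
\end{equation}
Let
\[
F_+=\{x_1,\dots,x_p\},\qquad F_-=\{-x_{p+1},\dots,-x_k\},\qquad F=F_+\cup F_-,
\]
and let $\bar x_\pm$ be the barycenter of $F_\pm$.

\medskip\noindent\textbf{Step 1: the target.}
By part (a), there is an integer $\Lambda\ge1$ that bounds the absolute values of the coordinates of $v_m$ in the basis $F\cup\{x_s\}$, for all $m$, all runs and all targets in $\mathrm{conv}(\D)$. Put $T=4s(4\Lambda+2)$ and $\epsilon=1/120$. Choose numbers $(a_x)_{x\in F}$, linearly independent over $\mathbb Q$, with
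\[
\sum_{x\in F}a_x=1,\qquad\Bigl|a_x-\frac1k\Bigr|\le\frac\epsilon T,
\]
and let $y=\sum_{x\in F}a_xx$. Then $a_x\ge2/(3k)$, so each of $F_+$ and $F_-$ carries total weight at least $1/4$. Also $\|y\|_{\mathcal A}=1$ and $\|y\|<1$.

Fix a run with $\alpha=1$. Let $z_0$ have correlation $1$ with the atoms of $F$ and $0$ with $x_s$. The bounded sequence $\ip{v_m}{z_0}$ is unchanged when $g_m\in F$, and increases by at least $1$ otherwise. Hence there is $m_0\ge1$ such that $g_m\in F$ for all $m>m_0$.

\medskip\noindent\textbf{Step 2: the oscillation.}
We show that, for each choice of sign, there is $m\ge m_0$ with
\begin{equation}\label{eq:event}
\ip{v_m}{\bar x_\pm}\ge\ell(v_m)-\frac1{24},\qquad\ip{v_m}{\bar x_\mp}\le\ell(v_m)-\frac14 .
\end{equation}
Write $E=F_\pm$ and $E'=F_\mp$. For $x\in F$, let $c_m(x)$ be the coordinate of $v_m$ on $x$. For $m>m_0$, the difference $c_m(x)-c_{m-1}(x)$ is $a_x-1$ if $g_m=x$, and $a_x$ otherwise. By \eqref{eq:equi},
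\begin{equation}\label{eq:within}
\ip{v_m}{x-x'}=(1+\mu)\bigl(c_m(x)-c_m(x')\bigr)\qquad\text{if $x,x'\in E$ or $x,x'\in E'$}.
\end{equation}

Put $\tau_x=0$ on $E$, and let $\tau_x$ run through the values $j/|E'|$, $0\le j<|E'|$, on $E'$. Choose $t\in\mathbb R$ with $\sum_{x\in F}(t+\tau_x)=\sum_{x\in F}c_{m_0}(x)$. By Kronecker's theorem, applied to any $k-1$ of the $a_x$, the positive multiples of $(a_x)_{x\in F}$ are dense in the subgroup of $(\mathbb R/\mathbb Z)^F$ on which the coordinates sum to zero. So there is $m_1\ge m_0$ such that each $c_{m_1}(x)$ lies within $\epsilon$ of $t+\tau_x+\mathbb Z$. Consequently,
\begin{equation}\label{eq:window}
\Bigl|c_m(x)-t-\frac{m-m_1}k-\tau_x-n_m(x)\Bigr|\le2\epsilon\qquad(m_1\le m\le m_1+T),
\end{equation}
where $n_m(x)$ is an integer that drops by one when $x$ is selected and is otherwise unchanged.

By \eqref{eq:within} and \eqref{eq:window}, if $g_{m+1}\in E$ during this time window, then $g_{m+1}$ maximizes $n_m$ on $E$. Consider the nonnegative integer
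\[
Q_m:=\sum_{x\in E}\Bigl(n_m(x)-\min_En_m\Bigr).
\]
Selections from $E'$ do not change it. As long as it is positive, each selection from $E$ lowers it by one. Initially $Q_{m_1}\le s(2\Lambda+1)$, whereas the number of selections from $E$ in the window is
\[
T\sum_{x\in E}a_x-\sum_{x\in E}\bigl(c_{m_1+T}(x)-c_{m_1}(x)\bigr)\ge\frac T4-2s\Lambda=s(2\Lambda+2).
\]
Hence there is $m$ in the window with $Q_m=0$ and $g_{m+1}\in E$.

At this time, every atom of $E$ has correlation at least $\ell(v_m)-4\epsilon(1+\mu)$ with $v_m$. This gives the first inequality in \eqref{eq:event}. On $E'$, the numbers $\tau_x+n_m(x)$ are distinct multiples of $1/|E'|$, so their maximum exceeds their mean by at least $(|E'|-1)/(2|E'|)\ge1/3$. Since $1/3-4\epsilon\ge1/4$, the second inequality follows from \eqref{eq:within} and \eqref{eq:window}.

\medskip\noindent\textbf{Step 3: the normal component.}
Let $d=\bar x_+-\bar x_-$. By \eqref{eq:equi},
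\[
\ip d{\bar x_+}=\frac{1+\mu}p-2\mu,\qquad\ip d{\bar x_-}=2\mu-\frac{1+\mu}q,\qquad\ip d{x_s}=-2\mu .
\]
Together with \eqref{eq:pq}, this gives
\begin{equation}\label{eq:d}
\pm\ip d{\bar x_\pm\pm x_s}\le-\mu,\qquad\|d\|^2=\frac{k\gamma+\mu(p-q)^2}{pq}\le5k\gamma\cdot9\mu^2\le45\mu\gamma .
\end{equation}
After time $m_0$, the increments of $v_m$ lie in $L_F=\mathbb Rd+L_{F_+}+L_{F_-}$. Thus
\[
v_m=z+\xi_md+e_m\qquad(m\ge m_0),
\]
where $z\perp L_F$ does not depend on $m$, and $e_m\in L_{F_+}+L_{F_-}$. By \eqref{eq:equi}, $e_m$ is orthogonal to $\bar x_+$, $\bar x_-$ and $x_s$. Let $\beta$ be the common correlation of $z$ with the atoms of $F$, and let $\beta'=\ip z{x_s}$.

At a time satisfying \eqref{eq:event}, we have $\pm\xi_m\|d\|^2=\pm\ip{v_m}d\ge5/24$. Since $|\ip{v_m}{x_s}|\le\ell(v_m)$, we also have $\ip{v_m}{\bar x_\pm\pm x_s}\ge-1/24$. By \eqref{eq:d},
\[
\beta\pm\beta'\ge\frac{5\mu}{24\|d\|^2}-\frac1{24}\ge\frac1{24}\Bigl(\frac1{9\gamma}-1\Bigr)>\frac1{300\gamma}.
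\]
This holds for both signs, so $\beta>|\beta'|+1/(300\gamma)$. Hence $\ell(z)=\beta=\ip yz$. The vector $\nu=z/\|z\|$ is therefore normal at $y$, and $\ip{v_{m_0}}\nu=\|z\|$. Finally, $(p-q)\beta+\beta'\ge\sqrt k\,\beta$, so \eqref{eq:dual} and \eqref{eq:equi} give
\[
\|z\|^2\ge\frac{k\beta^2}{1+\mu}\Bigl(1+\frac\mu{\gamma_s}\Bigr)=\frac{k\beta^2\gamma}{(1+\mu)\gamma_s}>\frac k{300^2(1+\mu)\gamma\gamma_s}>\frac{K^2}{400^2}.
\]
Lemma~\ref{lem:transfer} now applies with $R=K/400$.
\end{proof}

\section{Relation to other greedy learning methods}

\paragraph{\textit{Herding and Frank--Wolfe.}}
For $\alpha=1$, \eqref{eq:rec} is the herding recursion, which is the Frank--Wolfe method with step size $1/m$ for a squared distance \cite{BLO}. The standard $O(1/m)$ estimate recalled in \cite{BLO} requires a ball around the target inside the convex hull, and it degenerates at the boundary. Theorem~\ref{main}(a) is uniform over the closed atomic ball.

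\paragraph{\textit{Perceptron cycling.}}
Boundary targets can be handled by the cycling theorem \cite{BL}, as observed in \cite{Gelfand}. Amaldi and Hauser \cite{AH} made that theorem quantitative and allowed variable steps, and Adler et al.\ \cite{Adler} built invariant regions for the related nearest-vertex dynamics. In dimension $n$, the explicit bound of Harks \cite{Harks} contains a factor $\tau^{-n}$ with $\tau\le1/2$. The bound of Czerwi\'nski et al.\ \cite{GVB} is $(2/\delta)^{n-1}$, where $\delta\le1$ measures the separation of the increments. Those results apply to arbitrary finite sets. Theorem~\ref{main} requires incoherence, and in return gives the exact order of the constant.

\paragraph{\textit{Greedy sparse approximation.}}
Under Tropp's recovery condition \cite{Tropp}, the result extends to dictionaries of any size. The same condition was used for the Frank--Wolfe method with line search in \cite{CERA}.

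\begin{Corollary}
Let $s\ge3$. Consider a symmetric dictionary in a real Hilbert space with $|\ip g{g'}|\le\mu<1/(2s-1)$ whenever $g'\ne\pm g$. Let $y=\sum_{i\le s}a_ix_i$ be a combination of $s$ atoms, distinct up to sign, with $|a|_1\le1$. Stop the PRGA if the residual vanishes. Then $\|r_m\|\le2C\sqrt s\,P_{\alpha,m}$ for all $\alpha\ge1$ and $m\ge1$. The order $\sqrt s$ is optimal.
\end{Corollary}

\begin{proof}
We use Tropp's argument. If $r=\sum_{i\le s}b_ix_i\ne0$, then $\max_i|\ip r{x_i}|\ge\gamma_s|b|_\infty>s\mu|b|_\infty$, and the last quantity bounds the correlation of $r$ with every other atom. By induction, only the atoms $\pm x_i$ are selected. Now apply Theorem~\ref{main}(a), noting that $\gamma_s>1/2$. Optimality follows from Example~\ref{ex:orth}.
\end{proof}

\section{Discussion and implications}

\paragraph{\textit{The role of coherence.}}
Since $\gamma_{s-1}=\gamma_s+\mu$, the optimal constant has two regimes:
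\[
K(s,\mu)\asymp\frac{\sqrt s}{\gamma_s}\quad\text{if }\gamma_s\ge\frac1s,\qquad\qquad K(s,\mu)\asymp\frac s{\sqrt{\gamma_s}}\quad\text{if }\gamma_s\le\frac1s .
\]
It is unbounded as $\mu\uparrow1/(s-1)$. For $s\ge3$, the hypothesis $\mu<1/(s-1)$ of \cite[Proposition~2.2]{Berna} is therefore exactly the range in which the floor is at most $P_\alpha$ times a function of $s$ and the coherence bound $\mu$.

\paragraph{\textit{The two-atom model.}}
In the two-atom model of \cite{Berna} no atom is ever selected with both signs, and \eqref{eq:two} cannot be improved when $\alpha$ is close to $1$.

\begin{Proposition}\label{prop:two}
Let $\ip{x_1}{x_2}=\mu\in[0,1)$ and $y=(1-b)x_1+bx_2$ with $0<b<1/2$. If $\alpha>1$ and $b\sum_{k\ge2}k^{-\alpha}\ge1$, then every run satisfies
\[
\inf_{m\ge1}\|r_m\|=\lim_{m\to\infty}\|r_m\|=b(1-\mu)\sqrt{\frac{1+\mu}2}\,P_\alpha .
\]
\end{Proposition}

\begin{proof}
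Write $v_m=\beta_m(x_1+x_2)+\xi_m(x_1-x_2)$, an orthogonal decomposition. We have $g_1=x_1$ and $v_1=b(x_2-\mu x_1)$, so $\beta_1=b(1-\mu)/2$ and $|\xi_1|\le1$. The correlations of $v_m$ with $x_1$ and $x_2$ are $(1+\mu)\beta_m\pm(1-\mu)\xi_m$. While $\beta_m>0$, the algorithm thus selects $x_1$ if $\xi_m>0$, $x_2$ if $\xi_m<0$, and one of the two if $\xi_m=0$. Since $y-x_1=-b(x_1-x_2)$ and $y-x_2=(1-b)(x_1-x_2)$, it follows that $\beta_m=\beta_1$ for all $m$, and that
\[
|\xi_{m+1}|\le\max\{|\xi_m|-bw_{m+1},\,w_{m+1}\}.
\]
Let $t_m=\sum_{j>m}w_j<\infty$. For $j>m$ we have $w_j/w_m\ge(m/j)^\alpha\ge(j-m+1)^{-\alpha}$, so the hypothesis gives $w_m\le bt_m$ for all $m\ge1$. By induction, $|\xi_m|\le bt_m$, which tends to $0$. The formula follows from $\|x_1+x_2\|=\sqrt{2(1+\mu)}$.
\end{proof}

For the value $b=1/4$ used in the experiments of \cite{Berna}, the hypothesis holds whenever $1<\alpha\le1.2$. The proposition also shows that the second, linearized bound in \cite[Theorem~2.1]{Berna} needs a small correction at $\mu=1/2$, where $(1-\mu)\sqrt{1+\mu}<1-3\mu/4$. We have not used that bound.

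\paragraph{\textit{Step-size schedules.}}
The proof of Theorem~\ref{main}(a) uses the schedule only through $0\le w_m\le1$. For $0<\alpha<1$ the weights $w_m$ increase. Applying the same proof to the vectors $v_j/w_m$, $j\le m$, then gives $\|r_m\|\le CKm^{-\alpha}$. On incoherent dictionaries this doubles the exponent in the general estimate $\|r_m\|\le2m^{-\alpha/2}$ of \cite{Garcia}.

\paragraph{\textit{Limitations.}}
We have not optimized the absolute constants, and the value of $C$ given by the proof is very large. The number $\alpha_0$ in Theorem~\ref{main}(b) comes from a compactness argument. It must depend on $s$ and $\mu$, because $\|r_m\|\le2$. Thus the theorem identifies the best constant that is valid for all $\alpha>1$, but it does not describe the floor when $\alpha$ is fixed and $K(s,\mu)\to\infty$.

\section{Conclusion}

The deficit left by the first step accounts for the whole stagnation error in the two-atom model when $\alpha$ is close to $1$. With more atoms, the algorithm can lose much more by selecting atoms that cancel each other. For $s\ge3$ atoms of coherence at most $\mu<1/(s-1)$, the largest ratio of the limiting error to $P_\alpha$ is of order $\sqrt{s/(\gamma_s\gamma_{s-1})}$. This order is attained on an equiangular dictionary under every tie-breaking rule, and it is also the order of the best constant in the $1/m$ rate of the RGA.

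\appendix
\section{Auxiliary results on Gram matrices and products}

We keep the notation and the assumptions of Section~\ref{sec:upper}.

\begin{Lemma}\label{lem:gram}
Properties (G1), (G2) and (G3) hold for every face $F$.
\end{Lemma}

\begin{proof}
(G1) If $\ell(z)=1$, then \eqref{eq:dual} gives $\|z\|^2\le s/\gamma_s$. The cone $N_F$ contains a vector whose correlations are all $\pm1$, and such a vector has $\|z\|^2\ge s/2$. This proves the bounds on $\theta_F$. The inequality $\theta_F\le\theta_{F\setminus\{x\}}$ follows from $N_F\subset N_{F\setminus\{x\}}$.

Given $z\in N_{F\setminus\{x\}}$ with $\ell(z)=1$, change its correlation with $x$ to $1$ and keep the other $s-1$ correlations. This defines $z'\in N_F$ with $\ell(z')=1$. Let $u,u'$ be the two correlation vectors. Diagonal dominance gives $|Gb|_\infty\ge\gamma_s|b|_\infty$ for all $b$, and so
\[
\|z\|^2-\|z'\|^2=(u-u')^\top G^{-1}(u+u')\le\frac{|u-u'|_1\,|u+u'|_\infty}{\gamma_s}\le\frac4{\gamma_s}.
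\]
Hence $\theta_{F\setminus\{x\}}\le\theta_F+1/(2s)\le\theta_F+\mu$.

(G2) The bound with $\gamma_{|F|}$ is Gershgorin's. For the bound with $\theta_F$, let $\sigma_1\le\sigma_2\le\cdots$ be the eigenvalues of $G$, and let $e$ be a unit eigenvector for $\sigma_1\ge\gamma_s$. Since
\[
\sum_i(1-\sigma_i)^2=\operatorname{tr}\bigl((G-I)^2\bigr)\le s(s-1)\mu^2\le\frac32,
\]
we have $\sigma_2\ge1-\sqrt3/2>1/8$. Let $z$ attain the maximum in \eqref{eq:theta}, let $u$ be its correlation vector, and put $t=(u\cdot e)^2/|u|_2^2$. Write $B$ in the basis $x_1,\dots,x_s$, and normalize its coefficient vector $b$ so that $|b|_2=1$. Then $b\cdot u=\ip Bz=0$, so $(b\cdot e)^2\le1-t$ by Bessel's inequality. Therefore
\[
\|B\|^2\ge\sigma_1(1-t)+\sigma_2t=\sigma_1\sigma_2\Bigl(\frac t{\sigma_1}+\frac{1-t}{\sigma_2}\Bigr)\ge\sigma_1\sigma_2\frac{u^\top G^{-1}u}{|u|_2^2}\ge\frac{\gamma_s}{8s}\|z\|^2=\theta_F .
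\]

(G3) Since $k\le s-1$, the projection of $g$ onto $\mathrm{span}\,F$ has squared norm at most $k\mu^2/\gamma_k\le\mu/\gamma_k$. It remains to note that $1-\mu/\gamma_k=\gamma_{k+1}/\gamma_k$.
\end{proof}

\begin{Lemma}\label{lem:prod}
There is an absolute constant $A\ge1$ with the following property. Let $1\le k\le\kappa$, $0<\theta\le1$ and $\eta=\max\{\gamma_k,\theta\}$. Then $\phi_k(\theta)\le A/(\mu\eta)$. If moreover $k\ge2$ and $\theta\le\theta'\le\theta+\mu$, then
\[
\phi_k(\theta)-\phi_{k-1}(\theta')\le\frac{70A}{\eta^2}.
\]
\end{Lemma}

\begin{proof}
By the definition of $\kappa$, we have $\gamma_j\ge(\kappa-j+1)\mu$ for $j\le\kappa$. In particular, $\gamma_j/\gamma_{j+1}=1+\mu/\gamma_{j+1}\le2$ for $j<\kappa$. Also, for every $t>0$, at most $t/\mu$ indices $j\le\kappa$ satisfy $\gamma_j<t$.

Put $\eta_j=\max\{\gamma_j,\theta\}$. Then
\[
\chi_j(\theta)\le\frac\mu{\eta_j}+\frac{\mu^2}{\gamma_j\gamma_{j+1}}+\frac{32\mu}{\sqrt{\gamma_j}} .
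\]
Summed over $j<\kappa$, the second terms contribute at most $\sum_{i\ge1}\frac1{i(i+1)}=1$, and the third terms at most $64\sqrt{\mu(s-1)}\le64$. Thus
\[
\phi_k(\theta)\le\frac{16e^{65}}\mu\prod_{j<k}\Bigl(1+\frac\mu{\eta_j}\Bigr).
\]
The factors with $\gamma_j\ge\theta$ equal $\gamma_{j-1}/\gamma_j$. Their product telescopes and is at most $2/\eta$. There are at most $\theta/\mu$ other factors, each equal to $1+\mu/\theta$, and their product is at most $e$. This proves the first estimate with $A=32e^{66}$.

For the second estimate, note that $\eta\le1$, so $\omega(t)\le17/\eta$ and $|\omega'(t)|\le9/\eta^2$ for $t\ge\eta$. Hence
\[
\chi_{k-1}(\theta)\le\frac{34\mu}\eta,\qquad0\le\chi_j(\theta)-\chi_j(\theta')\le\frac{18\mu^2}{\eta^2}\quad(j<k).
\]
The last difference vanishes unless $\gamma_j<\theta'$. Since $\mu\le\gamma_k\le\eta$, we have $\theta'\le2\eta$, so this leaves at most $2\eta/\mu$ indices. It follows that $\log\bigl(\phi_k(\theta)/\phi_{k-1}(\theta')\bigr)\le70\mu/\eta$. Using $1-e^{-t}\le t$, we conclude that
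\[
\phi_k(\theta)-\phi_{k-1}(\theta')\le\frac{70\mu}\eta\,\phi_k(\theta)\le\frac{70A}{\eta^2}.\qedhere
\]
\end{proof}

\end{document}
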